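# The Exact Power of Pointwise, Pairwise and r-wise Black-Box Learners for Optimizing DCG

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking functions are often trained by repeated calls to a learner whose loss involves one or two documents at a time, and are then judged by the discounted cumulative gain (DCG) of a whole list. We determine the best worst-case guarantees of such methods relative to the best scoring function in a finite base class. The learner is a black box that exactly minimizes any sum of terms, each involving at most $r$ observed documents of one query. If the final ranker sees the whole list, a boosting method has regret at most $1/\lfloor (r+1)^2/4\rfloor+\epsilon$ per unit of relevance gain, for every list length $m$. This constant is optimal as $m$ grows. If the final ranker must score each document separately, a single call is already optimal, and $r$ of order $\sqrt m$ is necessary and sufficient for small constant regret. In both settings, a better guarantee requires a number of calls that grows as a power of the class size.

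## 1 Introduction

Zheng et al. [24] showed how boosting can use a regression black box to minimize smooth convex losses that couple several predictions. They trained Web search rankers on a combination of labels and preferences, and measured the results by DCG. Three levels appear in that work: the black box is pointwise, the training loss is pairwise, and the evaluation is listwise. We ask how much must be lost between these levels. The question covers every way of choosing losses, targets and weights for the black box, including adaptive reweighting of pairs in the style of LambdaRank [6], and every way of combining its answers.

We answer it for every nonincreasing discount and for learners of every order $r$. The answer depends on whether the output is a *reranker*, which sees the list, or a *ranking function*, which scores one document at a time as in [24]. Put
$$\lambda_r=\frac1{\lfloor (r+1)^2/4\rfloor},\qquad\text{so that}\qquad \lambda_1,\lambda_2,\ldots=1,\tfrac12,\tfrac14,\tfrac16,\tfrac19,\ldots$$
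Table 1 lists some consequences.

Table 1: Optimal worst-case guarantees with one relevant document per list.

| | Reranker | Ranking function |
|---|---|---|
| DCG regret, $r$ fixed, $m\to\infty$ | $\lambda_r$ | $1$ |
| Order $r$ needed for small constant DCG regret | independent of $m$ | $\Theta(\sqrt m)$ |
| Approximation factor for top-1 error, $r\ge2$ | $1/(1-\lambda_r)$ as $m\to\infty$ | $\Theta(1+m/r^2)$ |

Earlier analyses of ranking surrogates mostly compare with the Bayes ranking [8, 10]. Two-stage methods that learn preferences and then order a list [7, 3, 1] have guarantees for pairwise measures. Lee et al. [18] compare particular pointwise and pairwise losses for reward learning. For classification, Ben-David et al. [5] prove class-relative lower bounds for minimizers of convex surrogates. Our lower bounds apply to arbitrary adaptive algorithms, in an optimization-oracle model like that of [15].

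The link between order $r$ and polynomials has precedents outside learning. Halpern et al. [14] characterize the positional voting rules that can be computed exactly from rankings of $r$ candidates. Linial and Nisan [19] use Chebyshev polynomials to estimate the probability of a union from small intersections. Our contribution is to determine what a learning reduction can and cannot extract from such information.

## 2 A General Reduction Framework

An *item* $x=(q,b)$ consists of a query and a document identifier, and belongs to a finite set $X$. An *example* is a list of $m\ge2$ distinct items with the same query, together with gains $G\in[0,1]^m$. We write $|G|=\sum_iG_i$ and $[m]=\{1,\ldots,m\}$. Fix discounts $1=d_1\ge d_2\ge\cdots\ge0$. A ranking $\sigma$ that puts item $i$ in position $\sigma(i)$ earns
$$\mathrm{DCG}(\sigma,G)=\sum_{i=1}^mG_i\,d_{\sigma(i)}.$$
The usual choice is $d_k=1/\log_2(1+k)$. The *top-1* discount is $(1,0,0,\ldots)$.

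The base class $\mathcal C$ is a finite set of functions $g:X\to\mathbb R$. Each ranks a list by decreasing score. Throughout, ties are broken by document identifier. Examples come from an arbitrary unknown distribution, and $V^*$ denotes the largest expected DCG of a member of $\mathcal C$.

THE LEARNER. Let $1\le r\le m$. An *$r$-wise learner* accepts an objective
$$F(g)=\sum_j c_j\big(g(x_{j,1}),\ldots,g(x_{j,r})\big)\tag{1}$$
and returns a minimizer over $\mathcal C$. The $c_j$ are arbitrary real functions. The items in one term must share a query and need not be distinct. The case $r=1$ includes weighted regression. The case $r=2$ includes the combined preference and label objective of [24], as well as the weighted number of misordered pairs.

REDUCTIONS. A reduction receives $n$ independent examples, a bound on $|\mathcal C|$, and a random seed.

- A *reranking reduction* then receives a test list, without its gains, and ranks it.
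- A *scoring reduction* then receives one item and outputs a score in a linearly ordered set. A test list is ranked by running it on each item with the same examples and seed.

A run makes at most $T$ calls to the learner, before or after seeing its test input. It accesses $\mathcal C$ only through these calls and by evaluating the returned functions. Calls and evaluations use only the items shown to the run. Computation is otherwise unrestricted.

Let $V$ be the expected DCG of the output. For $\alpha>0$ and $\beta\in\mathbb R$, consider the guarantee
$$V\ \ge\ \alpha V^*-\beta\,\mathbf E|G|-\epsilon.\tag{2}$$

**Definition 1** *The pair $(\alpha,\beta)$ is* achievable *if, for every $\epsilon>0$, some reduction satisfies (2) on all instances, with $n$ and $T$ polynomial in $\log|\mathcal C|$ and independent of $X$. It is* hard *if there are $\epsilon,\kappa>0$ such that, for all $n$ and all $T\ge2$, every reduction with these budgets violates (2) on some instance with $|\mathcal C|\le T^\kappa$.*

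An instance comprises $X$, the distribution, the class and the learner. Constants may depend on $m,r,d,\alpha,\beta,\epsilon$. A hard pair is not achievable. The pair $(1,\beta)$ means regret $\beta$ per unit of gain. When $|G|=1$, the pair $(\alpha,\alpha-1)$ means $1-V\le\alpha(1-V^*)+\epsilon$.

SHUFFLES. One randomization of a ranking can be carried out item by item. Fix a distribution of real labels and a sign for each label. Give the items independent labels and sort by decreasing label. Among items with a common label, keep the original order or reverse it, according to the sign. We call this a *shuffle*.

Its vector $e\in\mathbb R^m$ records the expected final discount $e_k$ of the item that started in position $k$. Let $\mathcal E$ be the closed convex hull of these vectors. A constant label gives $d\in\mathcal E$.

All our lower bounds come from the following result, proved in the appendix.

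**Proposition 1** *Let $\mu$ be a law on rankings and $\pi$ a finitely supported law on gains. For each $G$ in its support, let $\nu_G$ be a law on rankings under which the relative order of any $r$ items has the same law as under $\mu$.*

*For every $\epsilon>0$ there is $\kappa$ with the following property. For every reduction with budgets $n$ and $T\ge2$, there is an instance with $|\mathcal C|\le T^\kappa$, gains in the support of $\pi$, and*
$$V^*\ge\mathbf E_{G\sim\pi}\mathbf E_{\sigma\sim\nu_G}\mathrm{DCG}(\sigma,G)-\epsilon,$$
*on which*

*(a) $V\le\max_\sigma\mathbf E_{G\sim\pi}\mathrm{DCG}(\sigma,G)+\epsilon$, for a reranking reduction;*

*(b) $V\le\max_{e\in\mathcal E}\mathbf E_{\sigma\sim\mu}\,e_{\sigma(1)}+\epsilon$, for a scoring reduction, provided that $\pi$ is concentrated on $(1,0,\ldots,0)$.*

POLYNOMIALS. Let $\mathcal P_r$ denote the polynomials of degree less than $r$. Two signed measures on the integers *match* if they give equal integrals to every member of $\mathcal P_r$.

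**Lemma 1** *(a) If $p\in\mathcal P_r$ and $K$ is the position of an item under $g$ within a given sublist, then $p(K)$ has the form (1).*

*(b) Put a given item of a list of length $s$ in a random position $K$, and order the others uniformly. Matching laws of $K$ give the same law for the relative order of any $r$ or fewer items. The same holds for signed measures.*

*Proof.* Expand $p(K)$ in the basis $\binom{K-1}{i}$, $i<r$. This binomial coefficient counts the sets of $i$ items that all precede the given item, which proves (a).

For (b), a set that omits the given item is uniformly ordered. In a set containing it and $j<r$ others, the others are uniformly ordered, and exactly $i$ of them precede it with probability $\binom{K-1}i\binom{s-K}{j-i}/\binom{s-1}j$. This is a polynomial of degree at most $j$ in $K$. ∎

**Lemma 2** *If $r^2\le(s-1)/2$ and $2\le t\le s$, there are matching laws $\nu,\mu$ on $[s]$ with $\nu(1),\mu(t)\ge1-4r^2t/(s-1)$.*

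*Proof.* Let $p\in\mathcal P_r$ satisfy $|p|\le1$ on $[s]$, and let $D$ be the maximum of $|p|$ on the interval $[1,s]$. Markov's inequality for polynomials gives $|p'|\le2r^2D/(s-1)$ there. Hence $D\le1+D/2$, so $D\le2$ and $|p(1)-p(t)|\le4r^2t/(s-1)$.

By the Hahn–Banach theorem, $\delta_1-\delta_t$ matches a signed measure $\omega$ on $[s]$ with $\|\omega\|_1\le4r^2t/(s-1)$. Normalize $\delta_1+\omega^-$ and $\delta_t+\omega^+$. ∎

## 3 Learning Rerankers

For $s\le m$ define
$$A_s=\frac1s\sum_{k=1}^sd_k,\qquad U_s=\min\Big\{\frac1s\sum_{k=1}^sp(k):\ p\in\mathcal P_r,\ p(k)\ge d_k\text{ for }k\in[s]\Big\}.$$
Thus $A_s$ is what a random order earns when one of $s$ documents is relevant. By linear programming duality,
$$U_s=\max\{\mathbf E_{K\sim\nu}\,d_K:\ \nu\text{ is a law on }[s]\text{ matching the uniform law}\}.\tag{3}$$

**Theorem 1** *For reranking reductions, $(\alpha,\beta)$ is achievable if*
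$$\alpha U_s-\beta\le A_s\qquad\text{for all }s\le m,\tag{4}$$
*and hard otherwise. When (4) holds, the numbers of calls, examples and other operations are polynomial in $m^r$, $1/\epsilon$ and $\log|\mathcal C|$, for fixed $\alpha$ and $\beta$.*

We describe the method before giving the proof.

THE RERANKING STEP. Let $p_s$ attain $U_s$, with degree less than $\min(r,s)$. Since $U_s\le1$, we have $0\le p_s\le m$ on $[s]$. Write $K_g(i,S)$ for the position of item $i$ within a sublist $S$ under $g$. Removing items can only improve a position, so
$$p_{|S|}(K_g(i,S))\ \ge\ d_{K_g(i,[m])}.\tag{5}$$
Each sublist therefore gives an optimistic estimate of an item's discount. The reranker lowers these estimates until one random ranking can nearly honor all of them.

---

**Algorithm 1** Reranking by Sublist Estimates

**Input**: a list and a mixture $u$ of members of $\mathcal C$

1. Set $\Phi_i=1$ and $S_i=\{i\}$ for every item $i$.
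2. While, for some $s$, the set $S$ of the $s$ items with largest $\Phi_i$ has $\sum_{i\in S}\Phi_i>s(U_s+\epsilon)$: for each $i\in S$, compute $\mathbf E_{g\sim u}\,p_s(K_g(i,S))$. If it is smaller than $\Phi_i$, replace $\Phi_i$ by it and set $S_i=S$.
3. Output a random ranking with $\mathbf E\,d_{\sigma(i)}\ge\alpha(\Phi_i-\epsilon)-\beta$ for all $i$.

---

Choices in step 2 follow a fixed deterministic rule. After an update, $\sum_{i\in S}\Phi_i\le\sum_kp_s(k)=sU_s$. Each update thus lowers $\sum_i\Phi_i$ by at least $\epsilon$, and there are at most $m/\epsilon$ updates.

At the end, (4) shows that any $s$ of the numbers $\alpha(\Phi_i-\epsilon)-\beta$ sum to at most $d_1+\cdots+d_s$. A vector weakly majorized by $d$ in this sense is dominated coordinatewise by $Pd$ for some doubly stochastic matrix $P$ [21]. Step 3 finds $P$ by linear programming and samples from its Birkhoff decomposition.

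THE BOOSTING STEP. Let $\chi(g)$ have one coordinate for each training list, item $i$, and set $I$ of fewer than $r$ other items of that list. The coordinate is $1$ if $g$ ranks all of $I$ above $i$, and $0$ otherwise. Use the Euclidean inner product divided by $n$, and write $u$ also for $\mathbf E_{g\sim u}\chi(g)$. One call minimizes any linear function of $\chi(g)$.

Run steps 1 and 2 of Algorithm 1 with mixture $u$ on each training list. By Lemma 1(a), there is a vector $\ell_u$ such that $\langle\ell_u,\chi(g)\rangle$ is the training average of
$$\sum_iG_i\,p_{|S_i|}(K_g(i,S_i)).$$
The coefficients of $p_s$ in the binomial basis are finite differences, and have size at most $2^rm$. Each list has at most $m^r$ coordinates. Hence $H=2^rm^{r+1}$ bounds both $\|\ell_u\|$ and $\|\chi(g)\|$.

We use online gradient ascent [25], with projections computed by the Frank–Wolfe method [12].

---

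**Algorithm 2** Boosting an $r$-wise Learner

Set $\eta=\epsilon/H^2$, $J=\lceil H^4/\epsilon^2\rceil$, $k=\lceil16H^8/\epsilon^4\rceil$ and $v_1=0$. For $t=1,\ldots,J$:

1. Start from $u=0$. For $j=0,\ldots,k-1$, obtain $g$ minimizing $\langle u-v_t,\chi(g)\rangle$ and replace $u$ by $u+\frac2{j+2}(\chi(g)-u)$. Call the resulting mixture $u_t$.
2. Set $v_{t+1}=u_t+\eta\,\ell_{u_t}$.

Return the $u_t$ with largest $\langle\ell_{u_t},u_t\rangle$, and rank test lists by Algorithm 1.

---

*Proof of Theorem 1.* Assume (4). Let $\Pi$ be the projection onto the convex hull of $\chi(\mathcal C)$. In the inner loop, the excess $z_j=\|u-v_t\|^2-\|\Pi v_t-v_t\|^2$ satisfies
$$z_{j+1}\le\Big(1-\frac2{j+2}\Big)z_j+\frac{16H^2}{(j+2)^2}.$$
Induction gives $z_k\le16H^2/(k+2)$. Therefore $\|u_t-\Pi v_t\|\le\sqrt{z_k}\le\epsilon^2/H^3$.

Let $g^*$ attain $V^*$, and put $\chi^*=\chi(g^*)$. The hull has diameter at most $2H$, so
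$$\|u_{t+1}-\chi^*\|^2\le\|u_t-\chi^*\|^2-2\eta\langle\ell_{u_t},\chi^*-u_t\rangle+\eta^2H^2+4\epsilon^2/H^2.$$
Here $u_{J+1}$ is defined in the same way for the analysis. Summing over $t$ shows that the average of $\langle\ell_{u_t},\chi^*-u_t\rangle$ is at most $5\epsilon$.

By (5), $\langle\ell_{u_t},\chi^*\rangle$ is at least the training DCG of $g^*$. Also, $\langle\ell_u,u\rangle$ is the training average of $\sum_iG_i\Phi_i$. This sum lies in $[0,m]$ and is determined by the example and the mixture. There are at most $|\mathcal C|^k$ possible mixtures. With $n=O(m^2k\log(2|\mathcal C|)/\epsilon^2)$, Hoeffding's inequality and a union bound give $\mathbf E\sum_iG_i\Phi_i\ge V^*-6\epsilon$ on a test example. Step 3 then gives
$$V\ge\alpha(V^*-6\epsilon)-(\beta+\alpha\epsilon)\,\mathbf E|G|.$$
Rescaling $\epsilon$ proves (2).

Conversely, suppose that $\alpha U_s-\beta>A_s$. Let $\mu$ order the first $s$ items uniformly and put the others after them in a fixed order. Let $\pi$ give gain $1$ to a uniformly chosen one of the first $s$ items, and gain $0$ to all others. Define $\nu_G$ like $\mu$, except that the position of the relevant item follows a law attaining (3). By Lemma 1(b), Proposition 1(a) applies. It gives $V^*\ge U_s-\epsilon$ and $V\le A_s+\epsilon$, which violates (2) for small $\epsilon$. ∎

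COMMON DISCOUNTS. Call $d$ *completely monotone* if $d_k=\mathbf E\,\theta^{k-1}$ for a random $\theta\in[0,1]$. This covers top-1, geometric discounts and reciprocal rank. It also covers $1/\log_2(1+k)$, because the reciprocal of a Bernstein function is completely monotone.

**Corollary 1** *Let $d$ be completely monotone with $d_k\to0$. For every $m\ge r$, reranking reductions achieve regret $\lambda_r$ per unit of gain. For $r\ge2$, they achieve $(\alpha,\alpha-1)$ with $\alpha=1/(1-\lambda_r)$. Any smaller regret or factor is hard for all sufficiently large $m$. Zero regret is hard whenever $r<m$.*

*Proof.* We use the Gauss–Radau rule with $a=(r+1)/2$ nodes when $r$ is odd, and the Gauss–Lobatto rule with $a=r/2+1$ nodes when $r$ is even. On $[0,1]$, these rules have positive weights and are exact on $\mathcal P_r$. Their weights at $0$ are $1/a^2$ and $1/(a(a-1))$, respectively [9]. In both cases this is $\lambda_r$. Consequently
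$$\min\Big\{\int_0^1P:\ P\in\mathcal P_r,\ P\ge0\text{ on }[0,1],\ P(0)\ge1\Big\}=\lambda_r.\tag{6}$$
A minimizer $P$ has $P(0)=1$, double zeros at the interior nodes, and a simple zero at $1$ in the Lobatto case.

We claim that
$$U_s\le A_s+\lambda_r(1-A_s).\tag{7}$$
Let $Y_0=0$, and let $Y_1<\cdots<Y_{s-1}$ be uniform order statistics on $[0,1]$. Put $f_s(k)=\mathbf E\,P(Y_{k-1})$. Since
$$\mathbf E\,Y_{k-1}^i=\frac{(k-1)k\cdots(k+i-2)}{s(s+1)\cdots(s+i-1)},$$
we have $f_s\in\mathcal P_r$. Moreover $f_s\ge0$ on $[s]$, $f_s(1)=1$, and the average of $f_s$ is $1/s+\lambda_r(1-1/s)$. This proves (7) for top-1.

Now let $d_k=\theta^{k-1}$. Take the item in position $k$ of a list of length $s$, and delete each other item independently with probability $\theta$. Let $s'$ be the new length and $k'$ the new position. Put $p(k)=\mathbf E f_{s'}(k')$.

The law of $s'$ does not depend on $k$. Given $s'$, the mean of $\binom{k'-1}i$ is a constant multiple of $\binom{k-1}i$. Hence $p\in\mathcal P_r$. Also $p(k)\ge\Pr(k'=1)=d_k$. If $k$ is uniform, then $k'$ is uniform given $s'$. Thus $A_s=\mathbf E(1/s')$, and $p$ has average $A_s+\lambda_r(1-A_s)$. Averaging over $\theta$ proves (7). Both guarantees now follow from Theorem 1.

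For optimality, note that $A_s\to0$. The polynomials $x\mapsto p_s(1+(s-1)x)$ are nonnegative on grids whose mesh tends to zero, and their grid averages are at most $1$. They are therefore bounded in the finite-dimensional space $\mathcal P_r$. Every limit point is feasible in (6), so $\liminf U_s\ge\lambda_r$. For a smaller regret or factor, (4) thus fails at $s=m$ when $m$ is large.

Finally, $U_m=A_m$ forces $d$ to agree on $[m]$ with a member of $\mathcal P_r$. For $r<m$ this is impossible, since the $r$th difference of $d$ at $1$ is $\mathbf E(\theta-1)^r\ne0$. ∎

Theorem 1 also handles truncated discounts. For the $\mathrm{DCG}_5$ measure used in [24], with $m=30$ and $r=2$, the law $(\delta_1+\delta_{30})/2$ in (3) gives $U_{30}-A_{30}>0.40$.

The factor $|G|$ in the regret is needed even when gains are binary.

**Corollary 2** *Let $d$ be as in Corollary 1, and suppose that each list has $j\le r^2$ items of gain $1$ and all others of gain $0$. If $m\ge Cr^2$, the best achievable regret for reranking reductions is $\Theta(j/r^2)$. The constants depend only on $d$.*

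*Proof.* Corollary 1 gives the upper bound $j\lambda_r$. For the lower bound, let $\delta=1-d_2>0$ and $s=\lceil32r^2/\delta\rceil+1\le m$. Lemma 2 with $t=2$ gives $w=\nu-\mu$ that matches zero, has negative mass at most $1$, and satisfies $\sum_kw_kd_k\ge\delta/2$.

Keep the items beyond the first $s$ at the bottom. Choose the relevant set $S\subset[s]$ uniformly among sets of size $j$. Give rankings of $[s]$ the density $1+\sum_{i\in S}w_{\sigma(i)}\ge0$ relative to the uniform law. By Lemma 1(b), this leaves the order of any $r$ items unchanged in law. It raises the expected DCG by
$$\frac{j(s-j)}{s(s-1)}\sum_kw_kd_k\ \ge\ \frac{j\delta}{4s}.$$
The uniform ranking of $[s]$ is optimal when $S$ is unknown, so Proposition 1(a) completes the proof. ∎

## 4 Learning Ranking Functions

We now require each document to be scored separately. The score may still be an arbitrary function of the values of all the learned base functions. In the worst case, combining them brings no improvement.

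**Theorem 2** *For scoring reductions, $(\alpha,\beta)$ is achievable if there are $p\in\mathcal P_r$ and $e\in\mathcal E$ with*
$$\alpha d_k-\beta\le p(k)\le e_k\qquad\text{for all }k\in[m],\tag{8}$$
*and hard otherwise. When (8) holds, one call followed by a random shuffle suffices.*

*Proof.* Suppose that (8) holds. By Lemma 1(a), one call maximizes the training average of $\sum_iG_i\,p(K_g(i,[m]))$. With $n=O(\log(2|\mathcal C|)/\epsilon^2)$, the expected test value of this quantity is at least $\alpha V^*-\beta\mathbf E|G|-\epsilon$. Apply a finite mixture of shuffles whose vector is within $\epsilon/m$ of $e$ in each coordinate. This is a scoring rule: the seed assigns the labels, and items are compared first by label and then by signed base score. Since $p\le e$, we obtain (2) with $2\epsilon$.

Otherwise, the compact convex set $\mathcal E$ is disjoint from the nonempty polyhedron
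$$\{e\in\mathbb R^m:\ \alpha d-\beta\le p\le e\text{ on }[m]\text{ for some }p\in\mathcal P_r\}.$$
Separate the two sets strictly. The polyhedron is closed upward, so the separating functional can be taken to be a law $\mu$ on $[m]$. By duality, some law $\nu$ matching $\mu$ satisfies
$$\max_{e\in\mathcal E}\mathbf E_\mu e_K<\min\{\mathbf E_\mu p(K):p\in\mathcal P_r,\ p\ge\alpha d-\beta\}=\alpha\,\mathbf E_\nu d_K-\beta.$$
Place item $1$ according to $\mu$ or $\nu$, and order the rest uniformly. Lemma 1(b) and Proposition 1(b) give hardness. ∎

**Corollary 3** *(a) Suppose that $d_k\to0$, and let $\epsilon>0$. There are $c,C>0$, depending only on $d$ and $\epsilon$, with the following properties. If $r\ge C\sqrt m$, one call achieves regret $\epsilon$ per unit of gain. If $r\le c\sqrt m$, there is $\kappa$ such that every scoring reduction with $T\ge2$ calls has $V\le\epsilon$ on some instance with one relevant item per list, $|\mathcal C|\le T^\kappa$ and $V^*\ge1-\epsilon$.*

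*(b) For top-1 and $2\le r\le m$, the least $\alpha$ for which scoring reductions achieve $(\alpha,\alpha-1)$ is $\Theta(1+m/r^2)$.*

*Proof.* Every $e\in\mathcal E$ satisfies
$$e_t\le d_{k+1}+\frac kt+\frac k{m-t+1}\qquad(k\ge1).\tag{9}$$
To see this, consider the item starting in position $t$, and suppose that its label keeps the original order. To finish in the top $k$, it must have fewer than $k$ predecessors with labels at least as large as its own. Among $t$ labels, at most $k$ can have fewer than $k$ others at least as large. By symmetry, the probability is at most $k/t$. For a reversing label, use its successors instead.

For (a), choose $k$ with $d_{k+1}\le\epsilon/4$, and let $t=\lceil8k/\epsilon\rceil$. If $c$ is small enough, then $m\ge2t$, and Lemma 2 gives matching laws on $[m]$ with $\nu(1),\mu(t)\ge1-\epsilon/4$. By (9), $\mathbf E_\mu e_K\le3\epsilon/4$. Apply Proposition 1(b) with accuracy $\epsilon/4$.

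In the other direction, the indicator of any fixed position can be approximated on $[m]$, to any fixed accuracy, by a polynomial of degree $O(\sqrt m)$ [23]. Combining the first $k$ positions gives $|p-d|\le\epsilon/2$ on $[m]$. Use $p-\epsilon/2$ and $e=d$ in (8).

For (b), Theorem 1 implies $\alpha\ge1$. If $m-1\ge64r^2$, take $t=4$ and $k=1$ in Lemma 2 and (9). Up to an arbitrarily small additive term, the best base function has error at most $16r^2/(m-1)$, while the reduction has error at least $1/4$. Hence $\alpha\ge(m-1)/(64r^2)$.

For the upper bound, the case $m=2$ is immediate. For $m\ge3$ we use the construction of [19]. Let $Q$ be the Chebyshev polynomial of degree $r-1$, rescaled to $[2,m]$ with $Q(2)=1$. Then $Q(1)\ge1+2(r-1)^2/(m-2)$. The polynomial $p=(Q-1)/(Q(1)-1)$ satisfies (8) with $e=d$, $\alpha=1+(m-2)/(r-1)^2$ and $\beta=\alpha-1$. ∎

## 5 Conclusions and Future Work

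We characterized all guarantees of the form (2) that can be obtained from an $r$-wise black box. With one relevant document, a pairwise learner and a reranker come within a factor $2$ of the best top-1 error, and triples improve this to $4/3$. With a pairwise learner and separate scoring, the factor is $\Theta(m)$, and polynomially many boosting rounds do not reduce it.

The upper bounds assume an exact learner for objectives that are generally nonconvex. The lower bounds use artificial classes whose scores have very uneven, query-dependent scales. They do not exclude better results under margin assumptions or for particular classes such as regression trees. Other open directions are learners that couple different queries, and measures that are not sums of positional discounts.

## Appendix: Lower bound results

We prove Proposition 1 by hiding one good function among many decoys. Lemmas 3 and 4 remove the information in numerical scores. Lemma 5 shows that the learner will rarely prefer the good function. Lemma 6 limits what a ranking function can do with the decoys.

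The first lemma is a known type of consequence of Ramsey's theorem; see [22, 13].

**Lemma 3** *For every $L$ and $\delta>0$, there is a finitely supported random strictly increasing map $W:[L]\to\mathbb N$ such that the laws of $W(I)$ and $W(J)$ are within $\delta$ in total variation whenever $I,J\subset[L]$ have equal size.*

*Proof.* Consider laws on increasing maps into $[R]$. The sum of the relevant total variation distances is the maximum of
$$\sum_{I,J}\mathbf E\big[f_{IJ}(W(I))-f_{IJ}(W(J))\big]$$
over tests $f_{IJ}$ with values in $[0,1]$. By the minimax theorem, it suffices to find one map with payoff at most $\delta$ for each fixed family of tests.

Color each subset of $[R]$ of size at most $L$ by its test values, rounded down to multiples of $\delta4^{-L}$. The number of colors does not depend on $R$. For large $R$, Ramsey's theorem gives an $L$-set whose subsets of equal size have equal colors. Its increasing enumeration is the required map. ∎

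For $a\in[R]^m$, put $\bar a_i=m(a_i-1)+i$. These numbers are distinct, and they preserve every strict inequality among the $a_i$.

**Lemma 4** *Let $\mu,\nu_G$ be as in Proposition 1, and let $\epsilon>0$. There are $R$ and laws $\mu^*,\nu_G^*$ on $[R]^m$ such that:*

1. *$\mu^*$ has full support;*
2. *all these laws have the same marginals on any $r$ coordinates;*
3. *ranking by decreasing $\bar a_i$ gives laws within $\epsilon$ in total variation of $\mu$ and $\nu_G$, respectively.*

*Proof.* Take $W:[m]\to[R]$ from Lemma 3, independent of $\sigma$. Setting $a_i=W(m+1-\sigma(i))$ turns $\mu,\nu_G$ into laws $\tilde\mu,\tilde\nu_G$. On a set $I$ of at most $r$ coordinates, each is within $\delta$ of the law obtained by arranging $W(1),\ldots,W(|I|)$ in the relative order of $I$. Thus the corresponding marginal of $\Delta_G=\tilde\nu_G-\tilde\mu$ has $\ell_1$ norm at most $4\delta$.

We now correct this discrepancy exactly. Let $\Delta_G^J$ be the image of $\Delta_G$ under the map that resets coordinates outside $J$ to $1$. Set
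$$\Delta'_G=\sum_{|I|\le r}\ \sum_{J\subset I}(-1)^{|I\setminus J|}\Delta_G^J.$$
By Möbius inversion, $\Delta'_G$ and $\Delta_G$ give the same integral to every function of at most $r$ coordinates. In particular, $\Delta'_G$ has total mass zero. Also $\|\Delta'_G\|_1\le4\cdot3^m\delta$.

Let $\Lambda$ be $\sum_G(\Delta'_G)^+$ plus $\delta$ times the uniform law, and define
$$\mu^*=\frac{\tilde\mu+\Lambda}{1+\|\Lambda\|_1},\qquad \nu^*_G=\frac{\tilde\nu_G+\Lambda-\Delta'_G}{1+\|\Lambda\|_1}.$$
These are probability laws satisfying the first two claims. The added mass is $O(\delta)$, with a constant independent of $R$. Taking $\delta$ small gives the third. ∎

**Lemma 5** *Let $\mu,\nu_1,\ldots,\nu_N$ be laws on a finite set, and suppose that $\mu$ gives every point mass at least $\gamma>0$. Let $\mathbf E_\mu c_q=\mathbf E_{\nu_q}c_q$ for each $q$. For any $t$, the event $E=\{a:\sum_qc_q(a_q)<t\}$ satisfies*
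$$\mu^{\otimes N}(E)\ \ge\ (\gamma/12)^2\,\nu(E)^{8/\gamma^3},\qquad\text{where }\nu=\nu_1\otimes\cdots\otimes\nu_N.$$

*Proof.* We may assume that $\nu(E)=\exp(-\ell)>0$. Let $Q$ be $\nu$ conditioned on $E$, with marginals $Q_q$, and put $\delta_q=\|Q_q-\nu_q\|_1$. Pinsker's inequality and superadditivity of relative entropy against a product law give $\sum_q\delta_q^2\le2\ell$.

If $\delta_q\le\gamma/2$, put $Q'_q=\mu+Q_q-\nu_q$. Otherwise, let $Q'_q$ be a point mass at a minimizer of $c_q$. In either case, $Q'_q$ is a law whose nonzero masses are at least $\gamma/2$, and
$$\mathbf E_{Q'_q}c_q\le\mathbf E_{Q_q}c_q,\qquad \chi^2(Q'_q\|\mu)\le4\delta_q^2/\gamma^3.$$

Under the product law $Q'$, the sum $\sum_qc_q$ has mean less than $t$. Let $Z=\sum_qZ_q$ be its centered version. The bound on the masses gives $\mathbf EZ_q^4\le(2/\gamma)(\mathbf EZ_q^2)^2$, and hence $\mathbf EZ^4\le(3/\gamma)(\mathbf EZ^2)^2$. Hölder's inequality yields
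$$\sqrt{\gamma/3}\,\|Z\|_2\le\mathbf E|Z|=2\,\mathbf EZ^-\le2\|Z\|_2\sqrt{Q'(Z\le0)}.$$
Thus $Q'(E)\ge Q'(Z\le0)\ge\gamma/12$, which also holds if $Z$ is identically zero. Finally, Cauchy–Schwarz gives
$$Q'(E)^2\le\mu^{\otimes N}(E)\prod_q\big(1+\chi^2(Q'_q\|\mu)\big)\le\mu^{\otimes N}(E)\exp(8\ell/\gamma^3).\qquad∎$$

The next lemma is a dictatorship theorem in the spirit of Arrow [2] and its randomized versions [4], with the base functions as voters. No unanimity assumption is made. Related structure theorems are known for deterministic orders on grids [11] and for invariant random orders of the integers [16].

**Lemma 6** *Fix $M$, $\epsilon>0$, and a law $\rho$ on vectors in $[L]^m$ with distinct entries. There is a finitely supported random strictly increasing map $W:[L]\to\mathbb N$ with the following property.*

*Independently draw $a^1,\ldots,a^M$ from $\rho$, copies $W_1,\ldots,W_M$ of $W$, and uniform identifiers $b_1,\ldots,b_m\in[B]$. Rank the items by applying a linear order on $\mathbb N^M\times[B]$ to the points*
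$$\big(W_1(a_i^1),\ldots,W_M(a_i^M),b_i\big).$$
*For every $B$ and every such order, the expected discount of item $1$ is at most $\max_{e\in\mathcal E}\mathbf E\,e_K+\epsilon$, where $K$ is the position of item $1$ when ranking by $a^1$.*

*Proof. Passing to a limit.* Suppose that no $W$ works. For each $k\ge L$, take the map from Lemma 3 with length $k$ and $\delta=1/k$, and an order violating the claim for its restriction to $[L]$.

Give every point of $[k]^M$ an independent identifier and apply this order, using $M$ copies of the map. We obtain a random order on the grid. Its laws on two product subgrids with the same side lengths are within $M/k$ in total variation. Pass to a subsequence along which the laws converge for every choice of side lengths.

The limits are consistent under restriction. They define a random linear order $\prec$ on $\mathbb Q^M$ whose law is invariant under increasing bijections of each coordinate. Here $x\prec y$ means that $y$ ranks higher. On the points $(a_i^1,\ldots,a_i^M)$, drawn independently of $\prec$, this order gives item $1$ expected discount at least $\max_e\mathbf E\,e_K+\epsilon$. We show that this is impossible.

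*Colors.* Call two points *apart* if they differ in every coordinate. Ryll-Nardzewski's theorem says that an infinite random sequence having the same law as all its subsequences is exchangeable, and is a mixture of i.i.d. sequences [17, Theorem 1.1]. Applying it to the slices of an array, one coordinate at a time, gives the following fact.

(∗) Suppose that an array is indexed by a product of open rational intervals, and that its law is invariant under increasing bijections of each interval. Then its joint law at $j$ pairwise apart points does not depend on the points.

For $S\subset[M]$, let $O(x,S)$ consist of the points $z$ with $z_t>x_t$ for $t\in S$ and $z_t<x_t$ otherwise. The array $\mathbf 1[z\prec x]$, indexed by $z\in O(x,S)$, satisfies the hypothesis of (∗). For a finite pairwise apart set $Z\subset O(x,S)$, let $f(Z)$ be the average of these indicators.

All apart pairs have the same product moment. Each point fails to be apart from at most $M$ members of a pairwise apart set. Therefore
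$$\mathbf E\big(f(Z)-f(Z')\big)^2=O\big(M/\min(|Z|,|Z'|)\big).$$
It follows that there is a random variable $c_x(S)$ such that, for every such $Z$,
$$\mathbf E\big(f(Z)-c_x(S)\big)^2=O(M/|Z|).\tag{10}$$
We call the function $c_x$ the *color* of $x$. The array of colors inherits the invariance of $\prec$. By (∗), the colors of pairwise apart points form a mixture of i.i.d. sequences whose law does not depend on the points.

*Different colors.* Let $x,y$ be apart. If $O(x,S)$ and $O(y,S')$ intersect, average over large sets in the intersection. Transitivity gives, almost surely,
$$x\prec y\ \Longrightarrow\ c_x(S)\le c_y(S').\tag{11}$$
The choice $S=S'$ is always possible. Thus points with different colors have different labels $\sum_Sc_x(S)$, and are ordered by these labels.

*Equal nonconstant colors.* For each nonconstant color $c$, fix $S$ and $t\notin S$ with $c(S\cup\{t\})\ne c(S)$. Suppose that $c_x=c_y=c$ and $x_t<y_t$. Then $O(x,S\cup\{t\})$ intersects $O(y,S)$. Applying (11) in both directions shows that $x\prec y$ exactly when $c(S\cup\{t\})<c(S)$. Hence the points of color $c$ are ordered by the single coordinate $t$, in a direction determined by $c$.

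*Equal constant colors.* This case has probability zero. Take the diagonal points $x_i=(i,\ldots,i)$ for $i\le k$. Let $R_i$ be the number of them below $x_i$ in $\prec$, divided by $k$. By (10),
$$R_i=\frac{i-1}k\,c_{x_i}(\emptyset)+\frac{k-i}k\,c_{x_i}([M])+\xi_i,\qquad \mathbf E\xi_i^2=O(M/k).$$
If $x_i,x_j$ have the same constant color, then $|R_i-R_j|\le|\xi_i|+|\xi_j|$. This exceeds $2k^{-1/4}$ with probability $O(Mk^{-1/2})$. The $R_i$ are distinct multiples of $1/k$, so only an $O(k^{-1/4})$ fraction of pairs are within $2k^{-1/4}$. The probability of equal constant colors is the same for all pairs, by (∗). Letting $k\to\infty$ shows that it is zero.

*Conclusion.* The colors of the $m$ items are independent of $a^1,\ldots,a^M$. Given the colors, the final position of item $1$ depends on at most one vector $a^t$. Replacing that vector by $a^1$ does not change its law. The position therefore has the same law as under a mixture of shuffles of the ranking given by $a^1$. Its expected discount is $\mathbf E\,e_K$ for some $e\in\mathcal E$, a contradiction. ∎

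*Proof of Proposition 1.* Assume that $\epsilon<1/2$. It suffices to prove the claims with errors $O(m\epsilon)$. Take $\mu^*,\nu_G^*$ from Lemma 4, and let $\gamma$ be the smallest mass of $\mu^*$. Ranking a test list takes at most $T'=mT$ calls. Put
$$\zeta=(\gamma/12)^2(\epsilon/T')^{8/\gamma^3},\qquad M=\lceil(T'/\zeta)^2\rceil.$$
Then $M+1\le T^\kappa$ for a constant $\kappa$ independent of $n$ and $T$. Take $W$ from Lemma 6 for this $M$, with $L=mR$ and with $\rho$ the law of $\bar a$ under $\mu^*$.

*A random instance.* Let $X=[N]\times[B]$, where $N\ge\max(n/\epsilon,\epsilon^{-3})$ and $B\ge m^2/\epsilon$. Independently for each query $q$, draw gains $G_q\sim\pi$ and a uniformly random list of $m$ distinct identifiers. An example is the list and gains of a uniformly chosen query.

The class consists of decoys $g_1,\ldots,g_M$ and one further function $g^*$. Independently for each function and query, draw a vector $a$ and a copy of $W$, and give the $i$th item of the list the score $W(\bar a_i)$. For decoys, $a$ has law $\mu^*$. For $g^*$, it has law $\nu^*_{G_q}$. Items outside the lists get score $0$. The learner returns the first minimizer in the order $g_1,\ldots,g_M,g^*$.

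By Lemma 4 and Chebyshev's inequality, with probability at least $1-\epsilon$ the expected DCG of $g^*$ is within $O(m\epsilon)$ of the value claimed for $V^*$.

*The function $g^*$ is rarely returned.* Condition on the gains, identifiers, training and test queries, and seed. Consider the execution in which the learner minimizes over the decoys only. For a call with objective $F$, define
$$E_F=\{g:F(g)<\min_jF(g_j)\}.$$
Given the maps $W$, the objective is a sum over queries of functions of $a$. Each is a sum of terms in at most $r$ coordinates, so its means under $\mu^*$ and $\nu^*_{G_q}$ agree. Apply Lemma 5, and average over the maps using Jensen's inequality. For a fixed set $E_F$, this shows that if a fresh decoy lies in $E_F$ with probability less than $\zeta$, then $g^*$ lies in it with probability less than $\epsilon/T'$.

Adaptivity is handled by a sample compression argument [20]. The set $E_F$ at the $t$th call is determined by the first $t$ answers, and it contains no decoy. Fix the indices of those answers. The other decoys are independent of the set that they determine. The probability that this set has decoy measure at least $\zeta$, yet contains none of the others, is at most $\exp(-\zeta(M-T'))$. A union bound over $t$ and the indices gives
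$$T'M^{T'}\exp\big(-\zeta(M-T')\big)\le\epsilon.$$
Thus, with probability at least $1-\epsilon$, every $E_F$ has decoy measure less than $\zeta$.

Under our conditioning, $g^*$ is independent of this execution. With probability at least $1-2\epsilon$, it therefore lies in none of the sets $E_F$. On that event, the true execution coincides with the decoy-only execution.

*The value of the decoy-only execution.* The test query is absent from the training sample with probability at least $1-\epsilon$. Suppose that it is absent.

For a reranking reduction, the output is then independent of the test gains. This gives the bound in (a).

For a scoring reduction, condition on the seed, the sampled query indices, and all data attached to the training queries. The score of a test item is now a fixed function of its identifier and its $M$ decoy scores. The identifiers are within $m^2/B\le\epsilon$ in total variation of independent uniform ones. Lemmas 6 and 4 give the bound in (b).

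These bounds hold on average over the instance, up to $O(m\epsilon)$. Conditioning on the event that $g^*$ has the required DCG changes that average by $O(m\epsilon)$. Some fixed instance therefore satisfies both the bound on $V^*$ and the bound on $V$. ∎
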